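# Acceleration of the Majorize-Minimize Subspace Algorithm by a Loose Majorant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rate bounds for the Majorize-Minimize (MM) subspace algorithm favour tight majorants and large subspaces. We show that both preferences can be reversed over a whole run. Consider a quadratic cost with condition number $\kappa$, the subspace spanned by the gradient alone, and a majorant that overestimates the largest curvature by a factor $\overline\kappa$. The known bound is of order $\kappa\overline\kappa$ iterations per digit. We prove that order $\sqrt{\kappa\overline\kappa}$ suffices asymptotically, in any dimension and from almost every initial point. The constant depends only on lower bounds for $\overline\kappa-1$ and for the relative gap at the top of the spectrum. If the excess curvature fluctuates at random, however slightly, we obtain the exact rate, which is a geometric mean of Chebyshev factors. The corresponding upper bound extends to a class of nonquadratic costs. The proofs rest on an explicit invariant measure for the normalized gradient.

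*Keywords*: majorization-minimization, subspace algorithms, convergence rate, steepest descent, invariant measure, Chebyshev acceleration.

## 1 Introduction

Each iteration of the MM subspace algorithm [1] minimizes a quadratic upper bound of the cost along a few directions. Chouzenoux and Pesquet [2] bounded its rate in terms of the condition number $\kappa$ of the Hessian and the looseness $\overline\kappa$ of the majorant. Their bound is best for the whole space, which gives the half-quadratic algorithm [3], and worst for the gradient direction alone. It also improves as the majorant gets tighter, and tightness is the usual design objective [4]. These comparisons concern one iteration started from a common point. We ask whether they persist along whole trajectories.

With a tight majorant of a quadratic cost, the gradient-like algorithm is steepest descent, whose slow zigzag was described by Akaike [5] (see also [6]). Relaxing the stepsize is known to produce chaotic and often much faster iterations, but the evidence for the speedup is largely numerical [7–10]. The closest rigorous results *prescribe* the arcsine law for the inverse stepsizes and obtain the Chebyshev rate [11–13]. They use both ends of the spectrum, known or estimated, and the cost does not decrease monotonically. Rules that reuse earlier stepsizes can even be superlinear [14], but they are not MM iterations either. In this paper the algorithm is monotone, has no memory, and is not told the smallest eigenvalue. The arcsine law is produced by its own dynamics.

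The setting is fixed in Section 2. Section 3 states the rates and draws their consequences for the choice of the subspace and of the majorant.

## 2 Gradient-like MM algorithm

### 2.1 Optimization problem

We consider the batch problem of [2], namely the minimization over $\mathbb R^N$ of
$$F(h)=\tfrac12h^\top Rh-r^\top h+\Psi(h),$$
where $R$ is symmetric positive definite and $\Psi$ is convex and $C^2$. The minimizer is denoted by $\widehat h$.

We fix a symmetric positive definite matrix $H$ with distinct eigenvalues
$$\mu=\lambda_1<\dots<\lambda_d=L,\qquad d\ge2,$$
and spectral projectors $\Pi_1,\dots,\Pi_d$. The eigenvalue $L$ is assumed to be simple, with unit eigenvector $v$.

### 2.2 Majorant function

Let $h\mapsto A(h)$ be a bounded measurable field of symmetric matrices such that
$$(\forall h,h')\qquad F(h')\le F(h)+\nabla F(h)^\top(h'-h)+\tfrac12(h'-h)^\top A(h)(h'-h).$$
Let $c\ge0$. In our basic model, the majorant is loose along $v$ only.

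**Assumption 1.** $\nabla^2F\equiv H$ and $A\equiv H+cvv^\top$.

The two parameters of [2] are then $\kappa=L/\mu$ and $\overline\kappa=(L+c)/L$. We also consider perturbations of size $\delta>0$ of this model.

**Assumption 2.**

(i) For every $h$, $v$ is an eigenvector of $\nabla^2F(h)$.

(ii) In a neighbourhood of $\widehat h$, $\|\nabla^2F(h)-H\|\le\delta$ and $\|A(h)-H-cvv^\top\|\le\delta$.

**Remark 1.** Suppose that $v$ spans the leading eigenspace of $R$, and that $\Psi(h)=\psi(v^\top h)$, where $\psi$ is majorized with a bounded continuous curvature. Then Assumption 2 holds for every $\delta>0$, with $H=\nabla^2F(\widehat h)$ and a suitable $c$. For a given $\delta$, one can add a sufficiently weak penalty that is invariant along $v$, such as a penalty on finite differences when $v$ is a constant vector.

### 2.3 Algorithm

Adding $\xi_nvv^\top$ to $A(h_n)$, where $(\xi_n)$ is a bounded nonnegative sequence, preserves the majorization. Minimizing the majorant along $g_n=\nabla F(h_n)$ gives
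$$h_{n+1}=h_n-\frac{g_n}{\beta_n},\qquad \beta_n=\frac{g_n^\top\big(A(h_n)+\xi_nvv^\top\big)g_n}{\|g_n\|^2}.\tag{1}$$
This is the gradient-like algorithm of [2, Section 2.3], in which the coefficient of $h_n$ is kept equal to one.

### 2.4 Known convergence bound

The majorization yields $F(h_{n+1})\le F(h_n)-\|g_n\|^2/(2\beta_n)$. Hence $F(h_n)$ decreases geometrically to $\inf F$, uniformly over sequences $(\xi_n)$ with a common bound. Under Assumption 1 with $\xi_n\equiv0$, the analysis of [2] bounds the contraction factor of $F-\inf F$ by
$$1-\frac{4\kappa}{\overline\kappa(\kappa+1)^2}.$$
This amounts to order $\kappa\overline\kappa$ iterations per digit.

## 3 Convergence rate analysis

### 3.1 Convergence rate results

Following Akaike [5], we describe $g_n$ by the vector $p^n=(\|\Pi_ig_n\|^2/\|g_n\|^2)_{i\le d}$. It lies in the probability simplex $\Sigma$, whose relative interior is denoted by $\Sigma^\circ$. Under Assumption 1, $p^{n+1}=T_{c+\xi_n}p^n$, where
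$$(T_cp)_i=\frac{p_i(\beta-\lambda_i)^2}{\sum_jp_j(\beta-\lambda_j)^2},\qquad \beta=\beta_c(p)=\sum_i\lambda_ip_i+cp_d.$$
We use the coordinates $x_i=\log(p_i/p_1)$, $2\le i\le d$, on $\Sigma^\circ$. Both of our main results depend on the next lemma.

**Lemma 1.** *For every $c>0$, $T_c$ preserves the measure*
$$\nu=\sqrt{p_1p_d}\;dx_2\cdots dx_d.$$
*If $d=2$, then $\nu$ is proportional to the arcsine law of $p_2$. If $d\ge3$, its total mass is infinite.*

*Proof.* See Appendix A. ∎

Let $\chi(t)=(\sqrt t-1)/(\sqrt t+1)$ be the Chebyshev factor. The first result concerns a fixed majorant and involves no randomness.

**Proposition 1.** *Suppose that Assumption 1 holds with $c>0$, and let $\xi_n\equiv0$. Set $\epsilon=\min\{c,L-\lambda_{d-1}\}/L$. For Lebesgue-almost every $h_1$, the following hold.*

*(i) Whatever the values of $N$ and $d$,*
$$\limsup_{n\to\infty}\|h_n-\widehat h\|^{1/n}\le\exp\Big(-\frac{\epsilon^{9/2}}{5000\sqrt{\kappa\overline\kappa}}\Big).$$

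*(ii) If $d=2$, then $\|h_n-\widehat h\|^{1/n}\to\chi(\kappa\overline\kappa)$.*

*Proof.* See Appendix B. ∎

The constant in (i) has not been optimized. An arbitrarily small fluctuation of the majorant allows us to find the exact rate for every $d$, with no dependence on the spectral gap.

**Proposition 2.** *Let $c\ge0$ and $\eta>0$, and let the $\xi_n$ be independent and uniform on $[0,\eta]$. Suppose that $g_1$ is neither parallel nor orthogonal to $v$. Define*
$$\chi^*=\exp\Big(\frac1\eta\int_0^\eta\log\chi\Big(\frac{L+c+t}{\mu}\Big)dt\Big).$$

*(i) For every $\zeta>0$ there exists $\delta>0$, depending only on $(H,c,\eta,\zeta)$, such that Assumption 2 implies*
$$\limsup_{n\to\infty}\|h_n-\widehat h\|^{1/n}\le\chi^*+\zeta\quad\text{almost surely.}$$
*In particular, the bound $\chi^*$ holds if Assumption 2 is satisfied for every $\delta>0$.*

*(ii) Under Assumption 1, if $\Pi_1g_1\ne0$, then almost surely*
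$$\|h_n-\widehat h\|^{1/n}\to\chi^*.$$
*Moreover, the empirical distribution of $(p^n)$ converges almost surely to the law under which $p_1+p_d=1$ and $p_d$ is arcsine distributed.*

*Proof.* See Appendix C. ∎

Note that $\chi^*\to\chi(\kappa\overline\kappa)$ as $\eta\to0$.

### 3.2 Discussion on the size of the subspace

Under Assumption 1, minimizing the majorant over the whole space multiplies $v^\top(h_n-\widehat h)$ by $1-L/(L+c+\xi_n)$. For a fixed majorant, the rate of the half-quadratic algorithm is therefore exactly $1-1/\overline\kappa$, unless $v^\top g_1=0$.

By Proposition 1(i), for every $H$ as in Section 2.1 and all sufficiently large $c$, the one-dimensional subspace is strictly faster than the whole space from almost every initial point. The ratio of the asymptotic iteration counts tends to infinity with $c$. In the settings of Propositions 1(ii) and 2(ii), the condition $\overline\kappa\ge\kappa$ suffices, because then
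$$\chi(\kappa\overline\kappa)<1-(\kappa\overline\kappa)^{-1/2}\le1-1/\overline\kappa.$$
The one-iteration ordering of [2] is thus not an ordering of asymptotic rates.

### 3.3 Discussion on the tightness of the majorant

Suppose that $(\mu+L)/2$ is an eigenvalue of $H$. With the tight majorant $A=H$, the rate is at least
$$\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}=1-\frac4\kappa+O(\kappa^{-2})$$
from almost every initial point [5, 6]. Proposition 2 with $c=0$ gives instead a rate that tends to $\chi(\kappa)\approx1-2/\sqrt\kappa$ as $\eta\to0$. For large $\kappa$, the asymptotic rate is therefore discontinuous at the tight majorant, and it is the tight majorant that is slow.

The direction of the looseness matters. Suppose that $\mu$ is simple and take $A=H+c\Pi_1$ with $0<c<(L-\mu)/2$. The normalized dynamics has a fixed point with
$$p_1=\frac{L-\mu}{2(L-\mu-c)},\qquad p_d=1-p_1,\qquad \beta=\frac{\mu+L}2.$$
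Its multipliers are $-1+2c/(L-\mu-c)$ and $(\beta-\lambda_i)^2/(\beta-\mu)^2$ for $1<i<d$. They all lie in $(-1,1)$, so the fixed point attracts an open set of initial points. On this set the rate is $1-\mu/\beta=(\kappa-1)/(\kappa+1)$. Proposition 1 therefore cannot extend to arbitrary majorants.

### 3.4 Case of an unknown eigenvector

Let $\Psi=0$, and suppose that only a number $L>\|R\|$ is known. Append a scalar variable $t$ with cost $Lt^2/2$, so that $v$ is the new coordinate vector. With $s=Lt$ and $g_n=Rh_n-r$, Algorithm (1) becomes
$$\beta_n=\frac{g_n^\top Rg_n+(L+c+\xi_n)s_n^2}{\|g_n\|^2+s_n^2},\qquad h_{n+1}=h_n-\frac{g_n}{\beta_n},\qquad s_{n+1}=\Big(1-\frac L{\beta_n}\Big)s_n.$$
The stepsize never exceeds that of an exact line search on $F$, so the original cost decreases at every iteration.

Let $\mu$ be the smallest eigenvalue of $R$, which the algorithm does not use. If $L\ge2\|R\|$, $c=L/2$ and $\xi_n\equiv0$, then $\epsilon=1/2$. Proposition 1 gives asymptotically $O(\sqrt{L/\mu})$ iterations per digit for almost every $(h_1,s_1)$, with an absolute constant. If $c=0$ and the $\xi_n$ are as in Proposition 2, the rate is almost surely at most $\chi((L+\eta)/\mu)$, for every $h_1\neq\widehat h$ and $s_1\ne0$.

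## 4 Conclusion

A majorant that is loose along the leading eigenvector turns the gradient-like MM algorithm into an accelerated method. It can then outperform both the tight majorant and the full subspace. Our results are asymptotic and do not bound the transient phase, and the tolerance $\delta$ of Proposition 2 is not explicit. For a fixed majorant and $d\ge3$, we have proved an upper bound of the Chebyshev order. We conjecture, but have not proved, that the exact rate is $\chi(\kappa\overline\kappa)$ in this case too.

## Appendix A. Proof of Lemma 1

The argument extends the partial fraction computation used for Boole's transformation in one variable (see [15]). Fix $q\in\Sigma^\circ$ and set
$$\Phi(z)=\sum_i\frac{q_i}{z-\lambda_i}-\frac{cq_d}{(z-L)^2},\qquad\Gamma(z)=(z-\mu)(z-L)\Phi(z).$$
A preimage $p\in\Sigma^\circ$ of $q$ with $\beta_c(p)=\beta$ must satisfy
$$p_i=\frac{q_i}{Z(\beta-\lambda_i)^2},\qquad Z=\sum_j\frac{q_j}{(\beta-\lambda_j)^2}.\tag{2}$$
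Conversely, the vector (2) satisfies $\beta_c(p)=\beta$ exactly when $\Phi(\beta)=0$. Now
$$\Gamma(z)=z+\sum_i\lambda_iq_i-\mu-L-cq_d-\sum_{1<i<d}\frac{q_i(\lambda_i-\mu)(L-\lambda_i)}{z-\lambda_i}-\frac{cq_d(L-\mu)}{z-L}.\tag{3}$$
This function has a positive derivative, and it increases from $-\infty$ to $+\infty$ on each of the $d$ intervals delimited by its poles. Also $\Gamma(\mu)<0$. Its zeros therefore satisfy
$$\mu<z_1<\lambda_2<\dots<z_{d-1}<L<z_d.$$
By (2), they define $d$ smooth inverse branches $Q_1,\dots,Q_d$ of $T_c$. With $\pi_k=1/\Gamma'(z_k)>0$, partial fractions give
$$\sum_k\frac{\pi_k}{z-z_k}=\frac1{\Gamma(z)},\qquad\text{hence}\qquad\sum_k\pi_k=1.\tag{4}$$

In the coordinates $x$, the map $T_c$ reads
$$x_i\mapsto x_i+2\log\Big|\frac{\beta-\lambda_i}{\beta-\mu}\Big|.\tag{5}$$
Put $a_i=\lambda_i$ for $i<d$ and $a_d=L+c$. Then $\partial\beta/\partial x_i=p_i(a_i-\beta)$ and $\sum_ip_i(a_i-\beta)=0$. The differential of (5) is a rank-one perturbation of the identity, with determinant
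$$\operatorname{Jac}(p)=1+2\sum_{i=1}^d\frac{p_i(a_i-\beta)}{\beta-\lambda_i}=-1+\frac{2cp_d}{\beta-L}.$$
At $p=Q_kq$, this equals $\Phi'(z_k)/Z$. It follows from (2) that
$$\frac{\sqrt{p_1p_d}}{|\operatorname{Jac}(p)|}=\frac{\sqrt{q_1q_d}}{|(z_k-\mu)(z_k-L)\Phi'(z_k)|}=\pi_k\sqrt{q_1q_d}.$$
Define the Markov operator $Pf(q)=\sum_k\pi_kf(Q_kq)$. The change of variables formula gives, for nonnegative $f$ and $\widetilde f$,
$$\int f\cdot(\widetilde f\circ T_c)\,d\nu=\int(Pf)\,\widetilde f\,d\nu.\tag{6}$$
Taking $f=1$ proves the invariance.

If $d=2$, then $\nu=dp_2/\sqrt{p_2(1-p_2)}$. If $d\ge3$, then $p_1p_d$ is bounded below on the set $\{|x_d|\le1,\ x_i\le0\text{ for }i<d\}$, which has infinite volume. ∎

We also record a classical integral. If $\beta$ has the arcsine law on $[\lambda,b]$ with $0\le\lambda<b$, then $\mathbb E\log\beta=2\log((\sqrt b+\sqrt\lambda)/2)$. Applying this to $\beta$ and to $\beta-\lambda$ gives, for $\lambda>0$,
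$$\mathbb E\log(1-\lambda/\beta)=\log\chi(b/\lambda).\tag{7}$$

## Appendix B. Proof of Proposition 1

Write $T=T_c$, $\beta=\beta_c$, $b=L+c$ and $\langle f\rangle_n=n^{-1}\sum_{k=1}^nf(p^k)$. Under the map $h_1\mapsto p^1$, null sets have null preimages. It is therefore enough to argue for $\nu$-almost every $p^1$.

The idea is to read the trajectory backward, as a Markov chain with kernel $P$. The error along $v$ is then a martingale. Its sign changes make its modulus grow in mean, as in Tanaka's formula, and the cost must grow with it.

### B.1 An averaging principle

We claim that, for each bounded measurable $f$,
$$\langle Pf-f\rangle_n\to0\quad\text{for almost every }p^1.\tag{8}$$
Let
$$\mathcal B_j=\{p:\min_ip_i\ge e^{-j^2}\},\qquad\mathcal N_j=\{p\in\mathcal B_j:\min_i|\beta(p)-\lambda_i|<be^{-j}\}.$$
The set $\mathcal B_j$ lies in the cube $|x_i|\le j^2$, so $\nu(\mathcal B_j)\le(2j^2)^{d-1}$. Moreover, $T(\mathcal B_j\setminus\mathcal N_j)\subset\mathcal B_{j+1}$.

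The part of $\mathcal N_j$ where $p_1p_d\le e^{-j/2}$ has measure at most $e^{-j/4}(2j^2)^{d-1}$. Since $\partial\beta/\partial x_d\ge(b-\mu)p_1p_d$, the remaining part meets each line parallel to the $x_d$-axis in a set of length $O(e^{-j/2})$. Thus $\sum_j\nu(\mathcal N_j)<\infty$.

By invariance, the points $p\in\mathcal B_j$ such that $T^np\notin\mathcal B_{j+n}$ for some $n$ form a set of measure at most $\sum_{i\ge j}\nu(\mathcal N_i)$. Letting $j\to\infty$, we see that almost every $p$ admits a $j$ such that $T^np\in\mathcal B_{j+n}$ for all $n$.

By (6), under $\nu$ the sequence $(T^np,\dots,Tp,p)$ is a Markov chain with kernel $P$ and initial measure $\nu$. Given $T^np$, the sum
$$M_n=\sum_{k=0}^{n-1}\big(f(T^kp)-Pf(T^{k+1}p)\big)$$
therefore consists of martingale differences bounded by $2\|f\|_\infty$. Azuma's inequality gives, for $t>0$,
$$\nu\{T^np\in\mathcal B_{j+n},\ |M_n|>tn\}\le2\nu(\mathcal B_{j+n})\exp\big(-t^2n/(8\|f\|_\infty^2)\big).$$
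The right-hand side is summable in $n$, and the Borel–Cantelli lemma proves (8).

### B.2 Estimates on the preimages

Rescale $F$ so that $L-\mu=1$. Then $1\le L\le1/\epsilon$, $c\ge\epsilon$ and $L-\lambda_{d-1}\ge\epsilon$. For $q\in\Sigma^\circ$, put
$$\ell_i=\lambda_i-\mu,\quad\theta_k=z_k-\mu,\quad z=\theta_d=1+\tau,\quad m=\sum_iq_i\ell_i,\quad u=\sqrt{cq_d},$$
$$G=\sum_i\frac{q_i}{z-\ell_i},\qquad S=\sum_iq_i\Big(1-\frac\tau{z-\ell_i}\Big)^2,\qquad\Lambda=\frac{uS}{1-S}.$$
Apart from the $\ell_i$, these are functions of $q$.

The equation $\Phi(z_d)=0$ reads $u^2=\tau^2G$. Since $q_d\le\tau G\le1$, we obtain $u^2\le\tau\le c$. Next,
$$G\le q_d/\tau+1/\epsilon\le\sqrt{G/\epsilon}+1/\epsilon,$$
so $G\le3/\epsilon$. Using also $1-S\le2\tau G$, and setting $a=\sqrt\epsilon/4$, we get
$$zG\le\frac4\epsilon,\qquad\frac u{1-S}\ge\frac1{2\sqrt G}\ge a\sqrt z.\tag{9}$$
Because $(1-\ell_i)/z\le1-\tau/(z-\ell_i)\le1/z$, we also have
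$$(1-m)^2/z^2\le S\le1/z^2.\tag{10}$$

Differentiating $\Gamma$ at $z_d$ gives $\pi_d=\tau/(z(1-S))$. Evaluating (4) at $L$ gives the first of the following identities, and the second follows from it:
$$\sum_k\frac{\pi_k}{z_k-L}=0,\qquad\sum_{k<d}\pi_k\frac{\theta_k}{1-\theta_k}=\frac{\pi_dz}\tau-1=\frac S{1-S}.\tag{11}$$
Finally, expanding (3) and (4) at infinity shows that $P\beta-\beta=1-2m$. By (8),
$$\langle m\rangle_n\to1/2.\tag{12}$$

### B.3 Lower bound on the average of $\Lambda$

We estimate $Pu-u$. For the last branch, Jensen's inequality gives $Z\ge(z-m)^{-2}$ in (2). Hence $u(Q_dq)\le u(z-m)/\tau$ and, by (9),
$$\pi_du(Q_dq)-u\le\Lambda-\frac{um}{z(1-S)}\le\Lambda-\frac{am}{\sqrt z}.$$

For the other branches, $u(Q_kq)^2\le\theta_k$ and $\sum_{k<d}\pi_k\le1/z$. Apply Jensen's inequality to $t\mapsto t/(1-t)$ in (11), placing the mass $\pi_d$ at $t=0$. This gives $\sum_{k<d}\pi_k\theta_k\le S$. The Cauchy–Schwarz inequality and (10) then yield
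$$\sum_{k<d}\pi_ku(Q_kq)\le\sqrt{S/z}\le\sqrt{S/z}\,(m+z\sqrt S)\le\frac{am}{2\sqrt z}+\Big(1+\frac1{2a}\Big)S\sqrt z.$$
We have $S\sqrt z\le\Lambda/a$ by (9), as well as $a\le1/4$ and $z\le1+c\le b$. Adding the two estimates gives
$$Pu-u\le\frac\Lambda{a^2}-\frac{am}{2\sqrt b}.$$
By (8) and (12), almost everywhere,
$$\liminf_n\langle\Lambda\rangle_n\ge\frac{a^3}{4\sqrt b}=\frac{\epsilon^{3/2}}{256\sqrt b}.\tag{13}$$

### B.4 Proof of (i)

Let $\phi(p)=\sum_ip_i/\lambda_i$. One iteration from the state $p$ multiplies $\|g\|_{H^{-1}}$ by a factor $\gamma(p)\in[0,1]$, where
$$1-\gamma^2=\frac1\phi\Big(\frac2\beta-\frac{\sum_i\lambda_ip_i}{\beta^2}\Big)\ge\frac1{\beta\phi}.\tag{14}$$
Put $D=1-\gamma$, so that $D\ge1/(2\beta\phi)$. At the state $q$ we have $\beta\le L+u^2\le Lz$, and therefore
$$\frac1{z\phi(q)}\le2LD(q).\tag{15}$$

Consider the function $Y=u/(L\sqrt\phi)$, which equals $\sqrt c\,|v^\top g|/(L\|g\|_{H^{-1}})$. Fix $q$ and set
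$$y=Y(q),\qquad X_k=\frac{yz_k}{z_k-L},\qquad J_k=X_k-y=\frac{yL}{z_k-L}.$$
By (11), $\sum_k\pi_kJ_k=0$. At $p=Q_kq$ we have $Y(p)=\gamma(p)|X_k|$, so that
$$\gamma(p)^2J_k^2=\frac{cp_d}{z_k^2\phi(p)}\le\frac1{z_k\phi(p)}\le1-\gamma(p)^2.$$
It follows that
$$\min\{1,J_k^2\}\le4D(Q_kq).\tag{16}$$

Let $f(t)=|t|/(1+|t|)$ and $E_k=f(X_k)-f(y)-f'(y)J_k$. The function $|t|-f(t)$ is $C^2$ with second derivative at most $2$. Hence $E_k\ge|X_k|-X_k-J_k^2$.

For $k=d$, (9) and (15) give
$$E_d\ge-J_d^2=-G/\phi(q)\ge-8LD(q)/\epsilon.$$
For $k<d$, we have $J_k<X_k<0$, so that also $E_k\ge-1+f'(y)|X_k|$. Together with (16), the two bounds on $E_k$ give
$$E_k\ge f'(y)|X_k|-4D(Q_kq).$$

By (11), $\sum_{k<d}\pi_k|X_k|\ge yS/(1-S)$. Furthermore $f'(y)\ge1-2y$, and
$$\frac{yS}{1-S}=\frac\Lambda{L\sqrt{\phi(q)}}\ge\frac{\sqrt\mu\,\Lambda}L,\qquad\frac{y^2S}{1-S}\le\frac{u^2}{L^2\phi(q)\,\tau(z+1)}\le2D(q).$$
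The last chain uses (10), $u^2\le\tau$ and (15).

Finally, concavity on $[0,\infty)$ gives $f(\gamma X)\ge\gamma f(X)\ge f(X)-(1-\gamma)$. Summing over $k$ with the weights $\pi_k$, we obtain
$$P(f\circ Y)-f\circ Y\ge\frac{\sqrt\mu}L\Lambda-5PD-\Big(4+\frac{8L}\epsilon\Big)D.$$
Apply (8) to $f\circ Y$ and to $D$. Since $L(9+8L/\epsilon)\le17/\epsilon^3$, (13) yields
$$\liminf_n\langle D\rangle_n\ge\frac{\epsilon^{9/2}}{17\cdot256}\sqrt{\frac\mu b}.$$
As $\log\gamma\le-D$, $b/\mu=\kappa\overline\kappa$ and $\|g_n\|_{H^{-1}}=\|h_n-\widehat h\|_H$, this proves (i).

### B.5 Proof of (ii)

When $d=2$, the gradients stay in the plane spanned by $\Pi_1g_1$ and $v$. The ratio $s$ of the coordinate along $v$ to the other coordinate evolves by
$$s\mapsto\omega s-\frac{1-\omega}s,\qquad\omega=\frac c{b-\mu}\in(0,1).$$
An inner function of the upper half-plane that fixes $\mathrm i$ and is not a Möbius map preserves the standard Cauchy law and is ergodic for it [15, 16]. The map above is such a function.

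Under the Cauchy law, $\beta=(\mu+bs^2)/(1+s^2)$ is arcsine distributed on $[\mu,b]$. Birkhoff's theorem and (7) give $\|\Pi_1g_n\|^{1/n}\to\chi(b/\mu)$ almost everywhere. Since $\log(1+s^2)$ is integrable, $(1+s_n^2)^{1/n}\to1$ almost everywhere. Hence $\|g_n\|^{1/n}$ has the same limit. ∎

## Appendix C. Proof of Proposition 2

Let $c_n=c+\xi_n$, and let $\mathcal U$ be its law, uniform on $[c,c+\eta]$. On $\Sigma_*=\{p\in\Sigma:0<p_d<1\}$, the map $(p,t)\mapsto T_tp$ is well defined and continuous. Put
$$Kf(p)=\int f(T_tp)\,\mathcal U(dt).$$
We first classify the stationary measures of $K$. We then control the empirical measures with a Lyapunov function, as in the theory of stochastic persistence [17].

### C.1 Stationary measures

For $i<d$, let $\nu_i$ be the law under which $p_i+p_d=1$ and $p_d$ is arcsine distributed. We claim that *every $K$-stationary probability on $\Sigma_*$ is a convex combination of $\nu_1,\dots,\nu_{d-1}$.*

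For $p\in\Sigma_*$, the vector $T_tp$ has the same support as $p$ for all but finitely many $t$. A stationary measure therefore splits into stationary measures on the open faces, and each face carries a system of the same form. By Lemma 1, it suffices to prove that a stationary probability $\sigma$ on $\Sigma^\circ$ is proportional to $\nu$. Indeed, this is impossible on a face with three or more vertices, where $\nu$ is infinite.

The derivative of (5) with respect to $\beta$ is the vector
$$\mathbf d(\beta)=\Big(\frac{2(\lambda_i-\mu)}{(\beta-\lambda_i)(\beta-\mu)}\Big)_{2\le i\le d}.$$
By Cauchy's determinant formula, its values at $d-1$ distinct points outside the spectrum are linearly independent. From any initial state, the first $d-1$ values of $\beta$ have a joint density, because each has a density given the previous ones. By (5), the state after $d-1$ steps then has a density. Thus $\sigma=\varphi\nu$ for some $\varphi\in L^1(\nu)$.

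Let $s>0$ and $E=\{\varphi>s\}$, so that $\nu(E)<\infty$. Both $\sigma$ and $\nu$ are stationary, hence
$$\int(\varphi-s)(1_E-K1_E)\,d\nu=0.$$
The integrand is nonnegative, so $K1_E=1$ almost everywhere on $E$. Since $\int K1_E\,d\nu=\nu(E)$, we get $K1_E=1_E$ almost everywhere. Consequently, for almost every $t$, $1_E\circ T_t=1_E$ almost everywhere.

Fix one such $t_*\in(c,c+\eta)$, and let $Q_k$ be the inverse branches of $T_{t_*}$. For $\mathbf t=(t_1,\dots,t_{d-1})$, set
$$\Xi(q,\mathbf t)=T_{t_{d-1}}Q_{d-1}\cdots T_{t_1}Q_1q.$$
Under each factor, null sets have null preimages. Hence $1_E(\Xi(q,\mathbf t))=1_E(q)$ for almost every $(q,\mathbf t)$.

At $\mathbf t=(t_*,\dots,t_*)$ we have $\Xi(q,\mathbf t)=q$ and $\partial_{t_k}\Xi=(Q_kq)_d\,\mathbf d(z_k)$. These vectors are independent. Therefore $(q,\mathbf t)\mapsto(q,\Xi(q,\mathbf t))$ is a local diffeomorphism onto a neighbourhood of $(q,q)$, and $1_E$ is almost everywhere constant near each point. By connectedness, $E$ is null or has a null complement. As $s$ is arbitrary, $\varphi$ is constant, which proves the claim.

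### C.2 Control of the component along $v$

Suppose that Assumption 2 holds with $\delta\le\mu/2$ small. Constants denoted by $C$ or $C_1$ depend only on $(H,c,\eta)$. Let $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on $\xi_1,\dots,\xi_{n-1}$.

By Section 2.4, there is a deterministic $n_0$ such that, for $n\ge n_0$, the convex set $\{F\le F(h_n)\}$ lies in the neighbourhood of Assumption 2(ii). For such $n$,
$$g_{n+1}=(I-H_n/\beta_n)g_n,\qquad\|H_n-H\|\le\delta,\qquad|\beta_n-\beta_{c_n}(p^n)|\le\delta.\tag{17}$$
Here $H_n$ is the mean Hessian on $[h_n,h_{n+1}]$, and $v$ is one of its eigenvectors.

Write $g_n=w_n+s_nv$ with $w_n\perp v$. Given the past, $\beta_n$ is uniform on an interval of length $\eta p^n_d$. By Assumption 2(i) and strong convexity, the quantities $w_n^\top w_{n+1}/\|w_n\|^2$ and $s_{n+1}/s_n$ are strictly decreasing functions of the stepsize $1/\beta_n$. By induction, $w_n\neq0$ and $s_n\ne0$ for all $n$, almost surely.

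On $v^\perp$, put $\|w\|_*^2=w^\top(LI-H)^{-1}w$, and let
$$y_n=|s_n|/\|w_n\|_*,\qquad M_n=y_{n+1}/y_n.$$
Then $y_n^2$ is within constant factors of $p^n_d/(1-p^n_d)$. We need three estimates, valid for $n\ge n_0$.

*Moments.* The two decreasing functions above have derivatives at most $-\mu/2$, and the conditional density of $1/\beta_n$ is at most $C/p_d^n$. Moreover, $\|w_{n+1}\|/\|w_n\|$ and $|s_{n+1}/s_n|$ are at most $C$. Hence $\mathbb P_n(M_n^{\pm1}\le t)\le Ct/p^n_d$ for all $t>0$. Integration gives
$$\mathbb E_nM_n^{1/4}\le C(p^n_d)^{-1/4},\qquad\mathbb E_nM_n^{-3/4}\le C(p_d^n)^{-3/4}.\tag{18}$$

*Small $y_n$.* With $w=w_n/\|w_n\|$,
$$M_n=\frac{|\beta_n-v^\top H_nv|\;\|w\|_*}{\|(\beta_nI-H_n)w\|_*}.$$
In the limiting case $\delta=0$, $p_d^n=0$, we have $\beta_n=w^\top Hw$. Expanding the square gives
$$M_n^{-2}=1-\frac1{(L-\beta_n)\|w\|_*^2}\le1-\frac{L-\lambda_{d-1}}{L-\mu}<1.$$

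*Large $y_n$.* In the limiting case $\delta=0$, $p_d^n=1$, we have $\beta_n=L+c_n$, so that
$$M_n\le\frac{c+\eta}{c+\eta+L-\lambda_{d-1}}<1.$$

By uniform continuity, there exist $\vartheta,y_*\in(0,1)$ such that, for all small $\delta$, $M_n\ge1/\vartheta$ when $y_n\le y_*$ and $M_n\le\vartheta$ when $y_n\ge1/y_*$.

Let $U_n=y_n^{1/4}+y_n^{-3/4}$. By (18), $\mathbb E_nU_{n+1}$ is at most
$$\begin{cases}\vartheta^{3/4}y_n^{-3/4}+Cy_n^{-1/4}&\text{if }y_n\le y_*,\\ \vartheta^{1/4}y_n^{1/4}+C&\text{if }y_n\ge1/y_*,\\ C&\text{otherwise.}\end{cases}$$
Hence $\mathbb E_nU_{n+1}\le\vartheta_1U_n+C$ for some $\vartheta_1<1$. In particular, $\sup_{n\ge n_0}\mathbb E_{n_0}U_n<\infty$.

Jensen's inequality gives $\mathbb E_n\sqrt{U_{n+1}}\le\sqrt{\vartheta_1U_n}+C$. The martingale differences $\sqrt{U_{n+1}}-\mathbb E_n\sqrt{U_{n+1}}$ are bounded in $L^2(\mathbb P_{n_0})$, so their averages tend to zero almost surely. The averages of $\sqrt{U_n}$ are thus asymptotically bounded by a constant. With $W(p)=(p_d(1-p_d))^{-1/16}$, we have $W(p^n)\le C\sqrt{U_n}$, and therefore
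$$\limsup_n\frac1n\sum_{k\le n}W(p^k)\le C_1\quad\text{almost surely.}\tag{19}$$

### C.3 Proof of (i)

For every $\beta$,
$$\sum_ip_i(\beta-\lambda_i)^2\ge p_d(1-p_d)(L-\lambda_{d-1})^2.$$
Together with (17), this gives
$$\|p^{n+1}-T_{c_n}p^n\|\le C\min\Big\{1,\frac\delta{\sqrt{p_d^n(1-p_d^n)}}\Big\}\le C\delta^{1/8}W(p^n).$$
Apply the strong law for bounded martingale differences to a countable dense family of test functions. Almost surely, every limit point of the empirical measures of $(p^n,c_n)$ has the form $\sigma\otimes\mathcal U$, where
$$\int W\,d\sigma\le C_1,\qquad\Big|\int(Kf-f)\,d\sigma\Big|\le C\delta^{1/8}\quad\text{for all 1-Lipschitz }f.\tag{20}$$
The first bound follows from (19) by lower semicontinuity. It shows that $\sigma$ is carried by $\Sigma_*$, where $Kf$ is bounded and continuous, and this justifies the passage to the limit in the second bound. Let $\mathcal M_\delta$ be the set of probabilities satisfying (20).

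Let $\gamma_t(p)$ be the contraction factor in (14) for the parameter $t$. It is continuous on $\Sigma\times[c,c+\eta]$. By (17),
$$\|g_{n+1}\|_{H^{-1}}\le(\gamma_{c_n}(p^n)+C\delta)\|g_n\|_{H^{-1}}.$$
Hence, almost surely,
$$\limsup_n\frac1n\log\|g_n\|\le\sup_{\sigma\in\mathcal M_\delta}\iint\log(\gamma_t+C\delta)\,d\sigma\,\mathcal U(dt).\tag{21}$$
The right-hand side depends only on $(H,c,\eta,\delta)$.

Let $\delta_j\to0$ and $\sigma_j\in\mathcal M_{\delta_j}$. Along a subsequence, $\sigma_j$ converges to a probability $\sigma$, which by (20) is stationary and carried by $\Sigma_*$. Bound $\delta_j$ by a fixed $\delta'$, pass to the limit in $j$, and let $\delta'\downarrow0$ by monotone convergence. The upper limit of the corresponding integrals in (21) is then at most $\iint\log\gamma_t\,d\sigma\,\mathcal U(dt)$.

By C.1, it remains to compute this integral for $\sigma=\nu_i$. On the corresponding edge, with $q=T_tp$,
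$$\gamma_t(p)^2=\Big(1-\frac{\lambda_i}{\beta_t(p)}\Big)^2\frac{\phi(q)/q_i}{\phi(p)/p_i}.$$
The measure $\nu_i$ is $T_t$-invariant, and $\log(\phi/p_i)$ is $\nu_i$-integrable. Therefore, by (7),
$$\int\log\gamma_t\,d\nu_i=\log\chi\Big(\frac{L+t}{\lambda_i}\Big)\le\log\chi\Big(\frac{L+t}\mu\Big).$$
The upper limit of the right-hand side of (21) as $\delta\to0$ is thus at most $\log\chi^*$. Strong convexity transfers the bound from $\|g_n\|$ to $\|h_n-\widehat h\|$, which proves (i).

### C.4 Proof of (ii)

Under Assumption 1, $\delta$ can be taken arbitrarily small. Almost surely, every limit point of the empirical measures is then of the form $(\sum_i\alpha_i\nu_i)\otimes\mathcal U$, with convex weights $\alpha_i$. Moreover,
$$\|\Pi_1g_{n+1}\|=(1-\mu/\beta_n)\|\Pi_1g_n\|.$$
Since $\beta_t(p)-\mu\ge(L-\mu)p_d$, we have $|\log(1-\mu/\beta_t)|\le C(1+\log W)$. By (19), this function is uniformly integrable for the empirical measures. Along a subsequence that converges to the limit point above,
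$$\frac1n\log\|\Pi_1g_n\|\to\sum_i\alpha_i\iint\log\Big(1-\frac\mu{\beta_t}\Big)d\nu_i\,\mathcal U(dt).$$
For $i=1$, the double integral equals $\log\chi^*$ by (7). For $i>1$ it is strictly larger, because $\beta_t=\lambda_i(1-p_d)+(L+t)p_d$ increases with $\lambda_i$.

By (i), the limit is at most $\log\chi^*$, so $\alpha_1=1$. The empirical measures therefore converge to $\nu_1\otimes\mathcal U$, and $\|\Pi_1g_n\|^{1/n}\to\chi^*$. Together with (i), this proves (ii). ∎
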